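# The best residual attainable from inexact evaluations of a nonexpansive mapping in Hilbert space, and the price of minimum norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a nonexpansive mapping in a real Hilbert space with a fixed point of norm at most $R$. Suppose that every evaluation of $T$ carries an arbitrary error of norm at most $\delta\le R$. For any predetermined parameters, the last iterate of the usual relaxed minimum-norm iteration has worst-case residual at least $\frac12\delta^{2/3}R^{1/3}$. We introduce an iteration with fractional memory of order $\theta\in(0,1)$ whose weighted root-mean-square residual after $n$ evaluations is at most $\delta/\cos(\pi\theta/2)+O_\theta(R(\ln n/n)^\theta)$. For fixed $\varepsilon>0$, expected residual $(1+\varepsilon)\delta$ is therefore reached with a number of evaluations polynomial in $R/\delta$ and independent of the dimension. The constant $1$ is optimal as $\delta/R\to0$. A deterministic variant attains residual $O(R/n+\delta\sqrt{\ln\ln n})$, which is optimal among deterministic dimension-free methods up to the factor $\sqrt{\ln\ln n}$.

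Suppose next that the output must lie in a ball of radius $\rho\ge R$ about the origin, on which $T$ is defined. We show that the infimum of the expected residuals that can be guaranteed with a dimension-free number of evaluations is the root $r\in(\delta,2R)$ of
$$\frac{\delta^2}{r^2}+\frac{(R-r/2)^2}{\rho^2}=1 .$$
Any smaller value requires exponentially many evaluations in the dimension. We give applications to finite families of mappings and to the multiple-set split feasibility problem.

**Keywords:** Nonexpansive mapping, minimum-norm fixed point, inexact evaluation, fractional iteration, oracle complexity.

**MSC:** 47H09, 47J26, 65J15, 90C25.

## 1. Introduction

A reconstruction problem is often solved by iterating a nonexpansive mapping $T$ whose fixed points are the admissible solutions. When there are several, the customary choice is the minimum-norm fixed point
$$x^*=P_{\operatorname{Fix}(T)}0 .$$
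For a self-mapping of a closed convex set $C$, Cui and Liu [12] and Yao and Xu [28] adapted the methods of Browder [8] and Halpern [14] to this task. Their explicit scheme is
$$x_{k+1}=P_C((1-t_k)Tx_k).\tag{1.1}$$
Tang and Zong [25] studied the relaxed scheme
$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kP_C((1-t_k)Tx_k),\tag{1.2}$$
together with cyclic and simultaneous versions for finite families. They proved strong convergence and applied their results to the multiple-set split feasibility problem.

In such applications $T$ is built from measured data and from projections computed by inner solvers. What is available is
$$Tx+e,\qquad \|e\|\le\delta,\tag{1.3}$$
where $e$ may change from one evaluation to the next and need not be random or tend to zero. We ask how small the residual $\|x-Tx\|$ can then be made, and how much is lost by requiring the norm of $x$ to be nearly minimal. Throughout, $R$ is an upper bound for $\|x^*\|$.

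With exact evaluations, Halpern's iteration gives residual $2R/(n+1)$ after $n$ steps (Lieder [18]). No deterministic algorithm does better in high dimension (Park and Ryu [22]).

Convergence theorems for inexact iterations require the errors to decay; see [7, 17, 26]. For persistent errors, the usual Fejér estimate gives a residual of order $\sqrt{\delta R}$. Zaslavski [30] treats such errors systematically. If $T$ is a short gradient step of a smooth function, descent of that function gives order $\delta$, but a general nonexpansive mapping has no such potential.

Unbiased random errors are treated in [1, 11, 15, 24]. They can be reduced by sampling, which is not possible in (1.3). Diakonikolas [13] and Bravo, Cominetti and Lee [6] study a different perturbation, in which the Lipschitz constant exceeds one. We know of no earlier dimension-free method that reaches residual $O(\delta)$ in the model (1.3) for all nonexpansive mappings.

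Our results, for $0<\delta\le R$, are as follows.

1. No predetermined parameters in (1.2) guarantee a last-iterate residual below $\frac12\delta^{2/3}R^{1/3}$ (Proposition 3.4). An iteration that averages its whole past with fractional binomial weights reaches expected residual $(1+\varepsilon)\delta$. For fixed $\varepsilon$ its cost is polynomial in $R/\delta$ (Theorem 3.2).
2. A deterministic restarted version keeps the optimal rate $R/n$ and amplifies the errors only by $O(\sqrt{\ln\ln n})$ (Theorem 3.6).
3. For mappings defined on the ball of radius $\rho\ge R$, we determine exactly the best expected residual that dimension-free methods can guarantee at a point of that ball (Theorem 3.7). As $\delta\to0$, it is asymptotic to $\delta\rho/\sqrt{\rho^2-R^2}$ if $\rho>R$, and to $\delta^{2/3}R^{1/3}$ if $\rho=R$.

None of these algorithms uses the value of $\delta$ or $R$.

Several ingredients come from elsewhere. The weights are those of discretized fractional calculus [20]. The principle that fractional order gives the same phase margin at all frequencies goes back to Bode [5]. Lemma 2.3 is a multiplier inequality of Zames–Falb type [29], with exponential weights as in [4, 16]. The restarts follow the idea of recursive regularization [1, 11], and hiding a direction in high dimension is a standard lower-bound device [21]. The main new step is to pair the fractional filter with a multiplier equal to its modulus. This bounds the effect of the errors on the residual independently of the regularization parameter.

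Section 2 collects the tools. Section 3 contains the algorithms and the lower bounds. Applications are given in Section 4, and Section 5 states what remains open.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $C\subset H$ a nonempty closed convex set. We write $P_C$ for the metric projection and $B_\rho=\{x:\|x\|\le\rho\}$.

A mapping $J:H\to H$ is firmly nonexpansive if, with $U=I-J$,
$$\langle Jw-Jw',\,Uw-Uw'\rangle\ge0\qquad(w,w'\in H).\tag{2.1}$$
Both $J$ and $U$ are then nonexpansive. If $S:H\to H$ is nonexpansive, then $I-S$ is monotone and $2$-Lipschitz. Moreover, $(I+S)/2$ and $(I+\lambda(I-S))^{-1}$, for $\lambda>0$, are firmly nonexpansive on $H$; see [3].

**Definition 2.1.** A *$\delta$-evaluation* of $T$ at $x$ returns $Tx+e$ with $\|e\|\le\delta$. The error may depend on everything that has happened so far. An algorithm chooses its evaluation points adaptively, possibly at random, and then returns a point. Only evaluations are counted.

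**Lemma 2.2.** *Let $T:C\to H$ be nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, and let $J=(I+TP_C)/2$. For $0<t<1$, let $w_t$ be the unique solution of $w_t=(1-t)Jw_t$. Then $\operatorname{Fix}(J)=\operatorname{Fix}(T)$ and $\|Jw_t\|\le\|x^*\|$. Moreover, $w_t\to x^*$ as $t\to0$.*

*Proof.* Let $w=TP_Cw$ and $p\in\operatorname{Fix}(T)$. Then
$$\|w-p\|^2\le\|P_Cw-p\|^2\le\|w-p\|^2-\|w-P_Cw\|^2 .$$
Thus $w\in C$ and $w=Tw$. The reverse inclusion is clear.

Since $Uw_t=-tJw_t$ and $Ux^*=0$, inequality (2.1) gives $\langle Jw_t-x^*,Jw_t\rangle\le0$. Hence $\|Jw_t\|\le\|x^*\|$. The last assertion is Browder's theorem [8] applied to $J$. ∎

For $0<\theta<1$, write
$$1-(1-\zeta)^\theta=\sum_{k\ge1}s_k(\theta)\zeta^k\qquad(|\zeta|\le1).\tag{2.2}$$
Here $s_1=\theta$ and $s_{k+1}=s_k(k-\theta)/(k+1)$. The coefficients are positive and sum to $1$.

For $V\in\ell^2(\mathbb Z;H)$, put $\hat V(\zeta)=\sum_jV_j\zeta^j$ on the unit circle. It takes values in the complexification of $H$, whose inner product is linear in the first argument. Integrals are taken over the circle with normalized measure.

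**Lemma 2.3.** *Let $0<q<1$ and $0<\theta<1$. Suppose that $v_j,d_j\in H$ satisfy $\langle v_i-v_j,d_i-d_j\rangle\ge0$ for all $i,j\in\mathbb Z$. If $V_j=q^{-j}v_j$ and $D_j=q^{-j}d_j$ are square summable, then*
$$\int|1-q\zeta|^\theta\,\langle\hat V,\hat D\rangle\ge0 .$$

*Proof.* For every $l\in\mathbb Z$, Parseval's identity gives
$$\int(q^l+q^{-l}-\zeta^l-\zeta^{-l})\langle\hat V,\hat D\rangle=\sum_jq^{-2j-l}\langle v_{j+l}-v_j,\,d_{j+l}-d_j\rangle\ge0.\tag{2.3}$$

Put $\sigma(\zeta)=q(\zeta+\zeta^{-1})/(1+q^2)$. For $k\ge1$, write $\sigma(\zeta)^k=\sum_lp_l\zeta^l$. This sum is finite, and $p_l=p_{-l}\ge0$. Since $\sigma(q)=1$, we have $\sum_lp_lq^l=1$. Therefore
$$1-\sigma(\zeta)^k=\tfrac12\sum_lp_l\,(q^l+q^{-l}-\zeta^l-\zeta^{-l}),$$
and (2.3) shows that $\int(1-\sigma^k)\langle\hat V,\hat D\rangle\ge0$.

On the circle, $|\sigma|\le1$ and $|1-q\zeta|^2=(1+q^2)(1-\sigma)$. By (2.2),
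$$|1-q\zeta|^\theta=(1+q^2)^{\theta/2}\sum_{k\ge1}s_k(\theta/2)\,(1-\sigma^k).$$
The series converges uniformly, so we may integrate term by term. ∎

**Lemma 2.4** ([2, Lemma 2.2]). *If $h$ is uniform on the unit sphere of $\mathbb R^m$, $\|v\|\le\rho$ and $\eta>0$, then*
$$\mathbb P(\langle v,h\rangle<-\eta)\le e^{-m\eta^2/(2\rho^2)} .$$

## 3. Main results

### 3.1. A relaxed iteration with fractional memory

Fix $\theta,\tau\in(0,1)$ and a number of steps $n$. Set
$$c_k=s_k(\theta)\tau^k,\qquad t=(1-\tau)^\theta,\qquad\kappa=\cos\frac{\pi\theta}2 .$$
By (2.2), $\sum_{k\ge1}c_k=1-t$. Starting from $w_0=0$, define
$$x_j=P_Cw_j,\qquad w_j=\sum_{k=1}^jc_k\,\frac{w_{j-k}+Tx_{j-k}+e_{j-k}}2 .\tag{3.1}$$
The weights sum to less than one. As in (1.2), the missing weight pulls the iterates toward the origin.

We measure a sequence $v=(v_j)$ by
$$[\![v]\!]=\Big(\sum_{j=0}^{n-1}\pi_j\|v_j\|^2\Big)^{1/2},\qquad\pi_j=\frac{\tau^{-j}}{W^2},\qquad W^2=\sum_{j=0}^{n-1}\tau^{-j}.$$

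The following estimate is the basis of all our upper bounds. Its constant $1/\kappa$ does not depend on $t$.

**Lemma 3.1.** *Let $J:H\to H$ be firmly nonexpansive and $U=I-J$. For arbitrary $f_0,\dots,f_{n-1}\in H$, let*
$$w_j=\sum_{k=1}^jc_k(Jw_{j-k}+f_{j-k}).\tag{3.2}$$
*Let $w^*$ solve $w^*=(1-t)Jw^*$, and put*
$$z^*=Jw^*,\qquad b=[\![f]\!]+\Big(\frac{\tau^n}{1-\tau^n}\Big)^{1/2}\|z^*\| .$$
*Then*
$$[\![Uw-Uw^*]\!]\le\frac b\kappa,\qquad t\,[\![Jw-z^*]\!]\le\frac{2b}\kappa.\tag{3.3}$$

*Proof.* **Step 1. The weighted recursion.** Put $f_j=0$ for $j\ge n$, continue (3.2) for all $j\ge 0$, and let $q=\sqrt\tau$. For $j\ge0$ define
$$V_j=q^{-j}(Jw_j-z^*),\qquad D_j=q^{-j}(Uw_j-Uw^*),$$
$$E_j=q^{-j}f_j,\qquad F_j=q^{-j}\Big(\sum_{k>j}c_k\Big)z^* .$$
Set all four sequences equal to zero for $j<0$.

Subtract $w^*=\sum_{k\ge1}c_kz^*$ from (3.2) and multiply by $q^{-j}$. This gives
$$V_j+D_j=\sum_{k\ge1}s_k(\theta)q^k(V_{j-k}+E_{j-k})-F_j.\tag{3.4}$$

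We have $\|E\|_2=W[\![f]\!]$. Since $\sum_{k>j}c_k\le\tau^{j+1}$, we also have $\|F\|_2^2\le\tau^2\|z^*\|^2/(1-\tau)$. As $W^2=\tau^{1-n}(1-\tau^n)/(1-\tau)$, it follows that
$$\|E\|_2+\|F\|_2\le Wb.\tag{3.5}$$

**Step 2. Square summability.** Let $X_j=V_j+D_j$, which equals $q^{-j}(w_j-w^*)$ for $j\ge0$. Nonexpansiveness gives $\|V_j\|,\|D_j\|\le\|X_j\|$. The kernel in (3.4) has sum $\gamma=1-(1-q)^\theta<1$. Young's inequality on $\{0,\dots,L\}$ therefore yields
$$(1-\gamma)\Big(\sum_{j\le L}\|X_j\|^2\Big)^{1/2}\le\|E\|_2+\|F\|_2$$
for every $L$. Hence $V,D\in\ell^2$.

**Step 3. The phase estimate.** Let $g(\zeta)=(1-q\zeta)^\theta$ and $G=g\hat V$. Transforming (3.4), we obtain
$$G+\hat D=Z,\qquad\text{where }Z=(1-g)\hat E-\hat F .$$
By (2.2), $|1-g|\le1$. Thus $\|Z\|_2\le Wb$ by (3.5).

Since $\operatorname{Re}(1-q\zeta)>0$, we have $|\arg g|<\pi\theta/2$. The function $u=|g|/g$ therefore satisfies $|u|=1$ and $\operatorname{Re}u\ge\kappa$.

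By (2.1), Lemma 2.3 applies to $V$ and $D$; the negative indices correspond to the point $w^*$. Consequently
$$0\le\operatorname{Re}\int u\langle G,\hat D\rangle=\operatorname{Re}\int u\langle Z-\hat D,\hat D\rangle\le\|Z\|_2\|D\|_2-\kappa\|D\|_2^2 .$$
So $\|D\|_2\le Wb/\kappa$, which proves the first inequality in (3.3).

Substituting $\hat D=Z-G$ instead gives $\|G\|_2\le Wb/\kappa$. Since $|g|\ge(1-q)^\theta\ge t/2$, the second inequality follows. ∎

**Theorem 3.2.** *Let $T:C\to H$ be nonexpansive with a fixed point of norm at most $R$. Let $0<\theta<1$, $n\ge2$ and $\tau=n^{-2/n}$. If $\|e_j\|\le\delta$ for all $j$, then the iterates (3.1) satisfy*
$$[\![w-Tx]\!]\le\varepsilon_n(\delta):=\frac{\delta+4R/n}{\cos(\pi\theta/2)}+2R\Big(\frac{2\ln n}n\Big)^\theta.\tag{3.6}$$
*If $T$ maps $C$ into $C$, then also $[\![x-Tx]\!]\le\varepsilon_n(\delta)$.*

*Proof.* Scheme (3.1) is (3.2) with $J=(I+TP_C)/2$ and $f_j=e_j/2$. Lemma 2.2 gives $\|z^*\|\le R$. Since $\tau^n=n^{-2}$, we get
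$$b\le\delta/2+2R/n.\tag{3.7}$$
Now $w_j-Tx_j=2Uw_j$ and $Uw^*=-tz^*$. Lemma 3.1 therefore gives
$$[\![w-Tx]\!]\le 2b/\kappa+2tR .$$
Together with $1-\tau\le2\ln n/n$, this proves (3.6).

If $Tx_j\in C$, then $\|x_j-Tx_j\|=\|P_Cw_j-P_CTx_j\|\le\|w_j-Tx_j\|$. ∎

**Remark 3.3.** Let $T$ be a self-mapping and $0<\delta\le R$.

(1) After the run, draw an index $j$ with probabilities $\pi_j$ and return $x_j$. The expected residual is at most $\varepsilon_n(\delta)$. If $1/\cos(\pi\theta/2)=1+\varepsilon/2$, this is at most $(1+\varepsilon)\delta$ for some $n=O_\varepsilon((R/\delta)^{2/\theta})$.

(2) A deterministic choice is the index minimizing the observed quantity $\|w_j-Tx_j-e_j\|$. Its true residual is at most $\varepsilon_n(\delta)+2\delta$. Taking $\theta$ near $1$ gives residual $O_\varepsilon(\delta)$ with $O_\varepsilon((R/\delta)^{1+\varepsilon})$ evaluations.

The next proposition shows that the level $\delta$ is essentially optimal and that (1.2) does not reach it.

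**Proposition 3.4.** *Let $0<\delta\le R$. Consider nonexpansive mappings of the whole space that have a fixed point in $B_R$ and are given by $\delta$-evaluations.*

*(i) On the real line, every algorithm has worst-case expected residual at least $\delta-\delta^2/(2R)$.*

*(ii) Fix $n$ and sequences $(\alpha_k),(t_k)\subset[0,1]$. In the plane, the iterate $x_n$ of (1.2), with $x_0=0$, has worst-case residual at least $\frac12\delta^{2/3}R^{1/3}$.*

*Proof.* (i) For $|p|\le R$, let $T_px=x-P_{[-\delta,\delta]}(x-p)$. This mapping is nonexpansive and fixes $p$. Returning $x$ is a $\delta$-evaluation of every $T_p$, and with these answers the output is independent of $p$. For $p$ uniform on $[-R,R]$ and any $x$,
$$\mathbb E\min\{\delta,|x-p|\}\ge\delta-\delta^2/(2R).$$

(ii) Identify the plane with $\mathbb C$, and take $Tx=zx+(1-z)p$ with $|z|\le1$. Put $a_k=1-\alpha_k$ and $b_k=\alpha_k(1-t_k)$. Then
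$$x_n=\sum_{k<n}b_k\prod_{k<j<n}(a_j+b_jz)\,\big((1-z)p+e_k\big).$$
Let
$$\sigma=(\delta/R)^{2/3},\qquad\Gamma=\sum_{k<n}b_k\prod_{k<j<n}\big(a_j+b_j(1-\sigma)\big).$$

If $\sigma\Gamma\le\frac12$, choose $z=1-\sigma$, $p=R$ and $e_k=0$. Then $0\le x_n\le R/2$, and the residual is at least $\sigma R/2$.

Otherwise choose $p=0$ and $|z|=1$ with $\operatorname{Re}z=1-\sigma$. Take errors of modulus $\delta$ that give all the summands the same argument. Since $|a_j+b_jz|\ge a_j+b_j(1-\sigma)$, we get $|x_n|\ge\delta\Gamma\ge\delta/(2\sigma)$. As $|1-z|=\sqrt{2\sigma}$, the residual is at least $\delta/\sqrt{2\sigma}$.

Both bounds are at least $\frac12\delta^{2/3}R^{1/3}$. ∎

### 3.2. A restarted algorithm with the optimal rate

Let $S:H\to H$ be nonexpansive and given by $\delta$-evaluations, and put $A=I-S$. We apply (3.2) to resolvents of $A$. One phase reduces the resolvent parameter by an arbitrary factor $t$, at a loss in accuracy that does not depend on $t$.

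**Lemma 3.5.** *Let $\lambda\ge1$, $0<t<1$, $\Lambda=\lambda/t$ and $0<\eta\le\frac12$. From $y\in H$ one can deterministically compute a point $y'$, using*
$$O\big(\lambda t^{-2}\ln(2/\eta)\ln(2/(t\eta))\big)$$
*evaluations, with the following property. If $z\in H$ and $\varepsilon$ satisfy*
$$\|y-z\|\le\Lambda\varepsilon,\qquad\delta+\eta\|Az\|\le\varepsilon,$$
*then there is $z'\in H$ such that*
$$\|y'-z'\|\le\lambda\big(\delta+\tfrac\eta2\|Az'\|\big),\qquad\|Az'\|^2\le\|Az\|^2+(40\varepsilon)^2.\tag{3.8}$$
*The computation does not use $z$, $\varepsilon$ or $\delta$.*

*Proof.* After a translation, assume that $y=0$.

**Step 1. The computation.** Let $J=(I+\lambda A)^{-1}$, so that $Uw=\lambda AJw$. The point $Jw$ is the fixed point of the contraction $v\mapsto(w+\lambda Sv)/(1+\lambda)$. After $i$ inexact iterations from $v=w$, the distance to $Jw$ is at most
$$\lambda\delta+\Big(\frac\lambda{1+\lambda}\Big)^i\|w-Jw\| .$$
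Thus $\lceil(1+\lambda)\ln(2/\eta)\rceil$ evaluations give $Jw$ with error at most $\lambda(\delta+\frac\eta2\|AJw\|)$.

Run (3.2) with these approximations, taking
$$\theta=\tfrac12,\qquad\tau=1-t^2,\qquad n=\lceil t^{-2}\ln(2/(t\eta)^2)\rceil .$$
Then $\kappa=1/\sqrt2$ and $\tau^n/(1-\tau^n)\le t^2\eta^2$. Write $z_j=Jw_j$ and $a_j=Az_j$. The errors satisfy
$$\|f_j\|\le\lambda\big(\delta+\tfrac\eta2\|a_j\|\big).\tag{3.9}$$
Choose $j<n$ to minimize the norm of the computable vector
$$\tilde\xi_j=\big(w_j-(1-t)(z_j+f_j)\big)/\lambda .$$
Return $y'=z_j+f_j$, and put $z'=z_j$. The count of evaluations and the first inequality in (3.8) follow.

**Step 2. A consequence of monotonicity.** Put $\xi(v)=Av+v/\Lambda$. For $v\in H$, let $\Delta=Av-Az$. The inequality $\langle\Delta,v-z\rangle\ge0$ can be written as
$$\langle\Delta,Av\rangle\le\langle\Delta,\xi(v)-z/\Lambda\rangle .$$
Since $\|z\|\le\Lambda\varepsilon$, we obtain
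$$\|Av\|^2-\|Az\|^2=2\langle\Delta,Av\rangle-\|\Delta\|^2\le\|\xi(v)-z/\Lambda\|^2\le(\|\xi(v)\|+\varepsilon)^2.\tag{3.10}$$

**Step 3. The estimate.** Let $a^*=Az^*$. From $Uw^*=-tz^*$ we get $z^*=-\Lambda a^*$, so $\xi(z^*)=0$. By (3.10), $\|a^*\|\le\|Az\|+\varepsilon$, and hence $\eta\|a^*\|\le\frac32\varepsilon-\delta$.

By (3.9) and Lemma 3.1,
$$b/\lambda\le\delta+\tfrac\eta2[\![a]\!]+\eta\|a^*\|,\qquad[\![a]\!]\le\|a^*\|+\sqrt2\,b/\lambda .$$
Since $\eta\le\frac12$, these inequalities give
$$b/\lambda\le2\big(\delta+\tfrac32\eta\|a^*\|\big)\le5\varepsilon .$$

For every index $i$,
$$\lambda\xi(z_i)=(Uw_i-Uw^*)+t(Jw_i-z^*),\qquad\|\tilde\xi_i-\xi(z_i)\|\le\|f_i\|/\lambda .$$
Lemma 3.1 therefore yields $[\![\tilde\xi]\!]\le(3\sqrt2+1)b/\lambda\le27\varepsilon$.

For the chosen index $j$, inequalities (3.9) and (3.10) now give
$$\|\xi(z_j)\|\le27\varepsilon+\delta+\tfrac\eta2\big(\|Az\|+\varepsilon+\|\xi(z_j)\|\big)\le29\varepsilon+\tfrac14\|\xi(z_j)\| .$$
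So $\|\xi(z_j)\|\le39\varepsilon$, and (3.10) proves the second inequality in (3.8). ∎

**Theorem 3.6.** *There are an absolute constant $K$ and a deterministic algorithm with the following property. Let $T:C\to C$ be nonexpansive with a fixed point of norm at most $R$, and let $n\ge16$. From at most $n$ $\delta$-evaluations, and without knowing $R$ or $\delta$, the algorithm returns $x\in C$ such that*
$$\|x-Tx\|\le K\Big(\frac Rn+\delta\sqrt{\ln\ln n}\Big).$$

*Proof.* Let $S=TP_C$ and $m\ge2$. Put
$$\sigma_k=2^{-(3/2)^k},\qquad\eta_k=2^{-k-1},\qquad\lambda_0=m,\qquad y_0=0 .$$
While $\lambda_k>1$, set $t_k=\max\{\sigma_k,1/\lambda_k\}$ and $\lambda_{k+1}=t_k\lambda_k$. Obtain $y_{k+1}$ from $y_k$ by Lemma 3.5 with parameters $(\lambda_{k+1},t_k,\eta_k)$.

If phase $k$ is executed, then
$$1<\lambda_k=m\prod_{i<k}\sigma_i=4m\sigma_k^2 .$$
The number $L$ of phases is therefore $O(\ln\ln(4m))$, and $\lambda_L=1$. Also $\lambda_{k+1}t_k^{-2}=\lambda_k/t_k\le4m\sigma_k$. The total number of evaluations is
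$$O\Big(m\sum_{k\ge0}\sigma_k(k+1)(3/2)^k\Big)=O(m).$$

In phase $0$, apply Lemma 3.5 with $z=x^*$ and $\varepsilon=\delta+R/m$. In phase $k\ge1$, take for $z$ the point $z^{(k)}$ supplied by the preceding phase, and take $\varepsilon=\delta+\eta_k\|Az^{(k)}\|$. This is allowed by (3.8), because $\eta_k=\eta_{k-1}/2$.

Write $\mu_k=\|Az^{(k)}\|$. Then $\mu_1\le40(\delta+R/m)$ and
$$\mu_{k+1}^2\le(1+3200\eta_k^2)\mu_k^2+3200\delta^2\qquad(1\le k<L).$$
Since $\sum_k\eta_k^2<\infty$, we conclude that $\mu_L=O(R/m+\delta\sqrt L)$.

Finally, $\|y_L-z^{(L)}\|\le\delta+\mu_L$. As $A$ is $2$-Lipschitz, the point $x=P_Cy_L$ satisfies
$$\|x-Tx\|\le\|Ay_L\|\le3\mu_L+2\delta .$$
Choose $m$ to be a sufficiently small constant multiple of $n$. For the boundedly many $n$ for which this gives $m<2$, return $P_C0$, whose residual is at most $2R$. ∎

By Proposition 3.4(i) and the lower bound of [22], every deterministic algorithm has worst-case residual $\Omega(R/n+\delta)$ in high dimension when $\delta\le R$. Only the factor $\sqrt{\ln\ln n}$ separates the two bounds.

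### 3.3. The exact price of a bound on the norm

Let $0<\delta\le R\le\rho<\infty$, and define
$$\varphi(r)=r^2\Big(1-\frac{(R-r/2)_+^2}{\rho^2}\Big),\qquad r\ge0 .$$
The quotient $\varphi(r)/r^2$ is positive and nondecreasing for $r>0$, so $\varphi$ is strictly increasing.

The function $\varphi$ is also convex. Indeed, it is continuously differentiable, equals $r^2$ for $r\ge2R$, and satisfies
$$\rho^2\varphi''(r)=2(\rho^2-R^2)+3r(2R-r)\ge0\qquad(0<r<2R).$$

Let $r_*\in(\delta,2R)$ be the solution of $\varphi(r_*)=\delta^2$. Equivalently,
$$\frac{\delta^2}{r_*^2}+\frac{(R-r_*/2)^2}{\rho^2}=1.\tag{3.11}$$

**Theorem 3.7.** *Let $0<\delta\le R\le\rho<\infty$.*

*(i) Let $T:B_\rho\to H$ be nonexpansive with a fixed point in $B_R$. Run (3.1) with $C=B_\rho$, with $\delta$-evaluations, and with the parameters of Theorem 3.2. Then $\|x_j\|\le\rho$ for all $j$, and*
$$\sum_{j<n}\pi_j\|x_j-Tx_j\|\le r_*\,\frac{\varepsilon_n(\delta)}\delta .$$
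*In particular, for fixed $\varepsilon>0$, expected residual at most $(1+\varepsilon)r_*$ is attained with a number of evaluations polynomial in $R/\delta$ and independent of the dimension.*

*(ii) For every $r\in[\delta,r_*)$ there is $c>0$ with the following property. Let $d\ge3$, and consider any randomized algorithm that makes at most $n$ evaluations in $\mathbb R^d$ and returns a point of $B_\rho$. There are a nonexpansive $T:\mathbb R^d\to\mathbb R^d$ with a fixed point in $B_R$, and a choice of $\delta$-evaluations, for which the output has residual at least $r$ with probability at least*
$$1-(n+1)e^{-c(d-1)} .$$

*Proof.* (i) Let $w\in H$, $x=P_{B_\rho}w$, $a=x-Tx$ and $r=\|a\|$. Then $w=(1+s)x$, where either $s=0$, or $s>0$ and $\|x\|=\rho$.

The inequality $\|x-a-x^*\|\le\|x-x^*\|$ gives
$$\langle a,x\rangle\ge\tfrac12r^2+\langle a,x^*\rangle\ge-r(R-r/2)_+ .$$
Hence
$$\|w-Tx\|^2=\|a+sx\|^2\ge r^2-2sr(R-r/2)_++s^2\rho^2\ge\varphi(r).$$

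Apply this to each $w_j$, and write $\varepsilon_n=\varepsilon_n(\delta)\ge\delta$. Jensen's inequality and (3.6) yield
$$\varphi\Big(\sum_j\pi_j\|x_j-Tx_j\|\Big)\le\varepsilon_n^2=\Big(\frac{\varepsilon_n}\delta\Big)^2\varphi(r_*)\le\varphi\Big(\frac{\varepsilon_n}\delta\,r_*\Big).$$
This proves the bound. The count of evaluations follows from the choice of parameters in Remark 3.3(1).

(ii) Put
$$\beta=\sqrt{1-\delta^2/r^2},\qquad\eta=R-r/2-\rho\beta .$$
Since $\varphi(r)<\delta^2$, we have $\eta>0$.

Fix a unit vector $u\in\mathbb R^d$. For a unit vector $h\perp u$, let $\nu=\beta u+(\delta/r)h$, which is again a unit vector. Define
$$\chi(s)=\min\{\max\{2s,0\},r\},\qquad S_hx=x-\chi(R+\langle x,\nu\rangle)\,\nu,\qquad T_h=S_hP_{B_\rho}.$$
The function $s-\chi(s)$ is $1$-Lipschitz, so $S_h$ and $T_h$ are nonexpansive. Both fix $-R\nu$.

Call $w\in\mathbb R^d$ *ordinary* if $x=P_{B_\rho}w$ satisfies $\langle x,h\rangle\ge-\eta$. At such a point,
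$$R+\langle x,\nu\rangle\ge R-\rho\beta-\eta=r/2,$$
and therefore
$$T_hw=x-r\beta u-\delta h .$$
At ordinary points, let the evaluation return $x-r\beta u$. Its error has norm $\delta$, and the answer does not involve $h$. At all other points, return the exact value.

Fix the random choices of the algorithm, and run it with the answers $P_{B_\rho}w-r\beta u$ everywhere. Its evaluation points and its output are at most $n+1$ points, all independent of $h$.

Now choose $h$ uniformly on the unit sphere of $u^\perp$. By Lemma 2.4, all these points are ordinary with probability at least $1-(n+1)e^{-c(d-1)}$, where $c=\eta^2/(2\rho^2)$. On this event, induction shows that the actual run for $T_h$ is the same. Its output $x\in B_\rho$ then satisfies $x-T_hx=r\nu$.

Averaging over the random choices of the algorithm gives a single $h$ with the required property. ∎

**Remark 3.8.** To guarantee expected residual $r'<r_*$ in $B_\rho$, an algorithm needs exponentially many evaluations. Indeed, part (ii) with $\max\{r',\delta\}<r<r_*$ gives
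$$n+1\ge(1-r'/r)e^{c(d-1)} .$$

For fixed $\rho>R$, equation (3.11) gives $r_*\sim\delta\rho/\sqrt{\rho^2-R^2}$ as $\delta\to0$. For $\rho=R$ it becomes $r_*^3(1-r_*/(4R))=\delta^2R$, so $r_*\sim\delta^{2/3}R^{1/3}$.

Thus any fixed relative allowance in the norm permits a residual of order $\delta$. With no allowance, the exponent drops to $2/3$.

## 4. Applications

We first return to the finite families considered in [25].

**Theorem 4.1.** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $F=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Put $x^*=P_F0$ and $R=\|x^*\|$. Define $T$ and $L$ in one of two ways:*

*(a) $T=\sum_i\lambda_iT_i$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$, and $L=1$;*

*(b) $T=T_N\cdots T_1$, assuming $\operatorname{Fix}(T)=F$, and $L=N$.*

*Fix $\theta\in(0,1)$. For each $n\ge2$, run (3.1) as in Theorem 3.2, using $\delta_n$-evaluations of the $T_i$. Then*
$$[\![x-Tx]\!]\le\varepsilon_n(L\delta_n).$$
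*If $\delta_n(n/\ln n)^\theta\to0$, then also $[\![x-x^*]\!]\to0$ as $n\to\infty$.*

*Proof.* In case (a), $\operatorname{Fix}(T)=F$ by Bruck's lemma [9], and $T$ is evaluated with error at most $\delta_n$. In case (b), project each intermediate value onto $C$. Nonexpansiveness then bounds the total error by $N\delta_n$. The first assertion follows from Theorem 3.2.

By (3.3) and (3.7),
$$[\![w-w^*]\!]\le\frac3{\kappa t}\Big(\frac{L\delta_n}2+\frac{2R}n\Big).$$
Since $t\sim(2\ln n/n)^\theta$, the right side tends to zero. Lemma 2.2 gives $w^*\to x^*$, and $\|x_j-x^*\|\le\|w_j-x^*\|$. ∎

The residual in Theorem 4.1 is that of the combined mapping. For the multiple-set split feasibility problem [10, 27], we can also control the individual constraints. The problem is to
$$\text{find }x\in\bigcap_{i=1}^NC_i\quad\text{such that}\quad Ax\in\bigcap_{j=1}^MQ_j.\tag{4.1}$$
Here $A:H_1\to H_2$ now denotes a bounded linear operator between Hilbert spaces, and the sets are closed and convex. Put
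$$v(x)=\Big(\sum_i\operatorname{dist}(x,C_i)^2+\sum_j\operatorname{dist}(Ax,Q_j)^2\Big)^{1/2}.$$

Following Pierra [23], work in $H_1^N\times H_2^M$ with
$$X=\prod_iC_i\times\prod_jQ_j,\qquad Y=\{(x,\dots,x,Ax,\dots,Ax):x\in H_1\}.$$

**Theorem 4.2.** *Suppose that (4.1) is consistent, with minimum-norm solution $x^*$, and let $R=(N+M\|A\|^2)^{1/2}\|x^*\|$. Assume that the linear projection $P_Y$ is exact and that $P_X$ is given by $\delta$-evaluations. For $n\ge16$, each of the following bounds is attained by a deterministic algorithm using at most $n+1$ evaluations of $P_X$:*
$$v(x)=O\Big(\frac Rn+\delta\sqrt{\ln\ln n}\Big),\qquad v(x)=O_\theta\Big(\delta+R\Big(\frac{\ln n}n\Big)^\theta\Big)\quad(0<\theta<1).$$

*Proof.* The Peaceman–Rachford mapping $T=(2P_Y-I)(2P_X-I)$ is nonexpansive [19]. It fixes every point of $X\cap Y$, so it has a fixed point of norm at most $R$. It can be evaluated with error at most $2\delta$, and
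$$w-Tw=2\big(P_Xw-P_Y(2P_Xw-w)\big).$$

Obtain $w$ from Theorem 3.6 or Remark 3.3(2), applied on the whole product space. With one more evaluation $P_Xw+f$, compute
$$P_Y\big(2(P_Xw+f)-w\big)=(x,\dots,x,Ax,\dots,Ax).$$
The distance from this point to $X$ equals $v(x)$. It is at most $\frac12\|w-Tw\|+2\delta$, and both bounds follow. ∎

## 5. Conclusions

In Hilbert space, persistent evaluation errors of size $\delta$ permit an expected fixed point residual arbitrarily close to $\delta$. For each fixed relative tolerance, the number of evaluations is polynomial in $R/\delta$. Under a bound on the norm, the same iteration approaches the exact limit (3.11), and passing that limit requires exponentially many evaluations in the dimension.

Three questions are not settled here. We do not know whether the factor $\sqrt{\ln\ln n}$ in Theorem 3.6 is necessary. The sharp constants are proved for a randomly selected iterate, and we do not know whether a deterministic output can attain them. Finally, (3.1) stores all past evaluations, and we have not determined how much memory is needed.
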